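# A Short Proof of the Optimal Allocation Theorem for Discrete-Time Breakthrough Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zou (2025) characterize the efficient allocation of time between a safe arm and a risky arm when periods are discrete, payoffs are discounted, and the probability of a breakthrough is exponential in the time spent. We give a short, self-contained proof of their main theorem under their assumption that exploration pays at some belief. The proof rests on two facts: (i) an optimal plan satisfies their recursion, truncated to the feasible interval, in every period, corners included; and (ii) at most one feasible plan from a given prior satisfies the truncated recursion. Uniqueness of the optimal plan and its form at every prior follow directly. No finite-horizon approximation or terminal condition is needed.

**Keywords:** Resource allocation, Exponential bandit, Discrete time, Euler equation, Uniqueness.

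**JEL Classification:** C61, D83, O32

## 1 Introduction

A team working on a project that may be infeasible must decide, period after period, how much time the project deserves. Time spent on it is taken from a safe activity, and each failure makes success look less likely. Hu and Zou (2025) study this trade-off in a discrete-time bandit model with divisible time and exponential breakthrough probabilities. Their main result, Theorem 1 of their paper, states that the cooperative problem has a unique optimal plan. For an uncertain prior above a cutoff, the plan may begin with finitely many periods of full-time exploration. It then follows an explicit recursion with interior allocations until a breakthrough occurs.

Their proof first derives a formula for marginal payoffs, shows that exploration never stops, and obtains a terminal condition from the limit of beliefs. It then solves a family of finite-horizon problems backward from a free terminal belief, matches the prior by the intermediate value theorem, and lets the horizon grow. The full-time phase and the case of a surely good arm receive separate arguments.

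This paper proves the theorem directly in the infinite horizon. We truncate the recursion to the interval $[0,1]$ and establish two facts about it. First, it holds along an optimal plan in every period, because otherwise it would pay to move some time between two periods (Proposition 1). Second, it has at most one feasible solution from a given prior, because a gap between two solutions would grow geometrically (Proposition 2). An optimal plan exists by compactness, so it is that solution. Each case of the theorem can then be read off the recursion, and persistence and the terminal condition come out as consequences.

Section 2 discusses earlier work. Section 3 sets out the model and proves the theorem. Section 4 concludes, and the Appendix verifies some routine facts about the dynamic program.

## 2 Related Literature

The model is a discrete-time counterpart of the cooperative problem in Keller et al. (2005), whose continuous-time solution is bang-bang. The theorem and the recursion are due to Hu and Zou (2025); an earlier version of their paper is Hu and Zou (2024). We know of no proof other than theirs. We use none of their results, but we borrow three of their ideas: measuring payoffs as a shortfall from the value of a good arm, combining the first-order conditions of adjacent periods, and showing that full-time exploration in one period forces it in the period before. What we add is the truncated recursion, valid at corners, and the comparison argument that replaces their finite-horizon construction.

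Both additions adapt familiar techniques. Shifting effort between neighboring dates is the usual route to an Euler equation, and Bonatti and Hörner (2011) reason in this way in a continuous-time model of team experimentation. Building a constraint into an Euler equation and then proving uniqueness by monotonicity and discounting is standard in models of storage and saving; see Deaton and Laroque (1992) and Li and Stachurski (2014). Those papers work with operators on price or policy functions, whereas here it is enough to compare two sequences.

## 3 The Basic Model

We recall the cooperative model of Hu and Zou (2025). Periods are indexed by $t\in\mathbb N=\{1,2,\dots\}$, and the discount factor is $\delta\in(0,1)$. In each period, each of $n\ge1$ agents gives a fraction $a\in[0,1]$ of his time to the risky arm and earns $(1-a)\ell$ from the safe arm, where $\ell>0$. The safe arm alone is worth $L=\ell/(1-\delta)$.

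The risky arm is good with prior probability $\pi_0\in[0,1]$. A bad arm yields nothing. A good arm yields a breakthrough with probability $F(a)=1-e^{-\theta a}$, where $\theta=\lambda n$ and $\lambda>0$. A breakthrough ends the problem and gives each agent the present value $G=\gamma L$ from the next period on, where $\gamma>1$. We write $c=\gamma-1$.

A *plan* is a sequence $\alpha=(\alpha_t)_{t=1}^\infty\in[0,1]^{\mathbb N}$, followed until a breakthrough occurs. After a failure, beliefs are updated by

$$
\pi_t=B(\alpha_t,\pi_{t-1}),\qquad B(a,p)=\frac{pe^{-\theta a}}{1-pF(a)}. \tag{1}
$$

Let $A_t=\alpha_1+\dots+\alpha_t$, with $A_0=0$, and let $S_t$ be the probability of no breakthrough in the first $t$ periods. Then

$$
S_t=1-\pi_0+\pi_0e^{-\theta A_t}>0,\qquad \pi_t=\frac{\pi_0e^{-\theta A_t}}{S_t}. \tag{2}
$$

In particular, $\pi_t$ is a nonincreasing function of $A_t$. Each agent's expected payoff is

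$$
U(\alpha;\pi_0)=\sum_{t=1}^\infty\delta^{t-1}S_{t-1}\big[(1-\alpha_t)\ell+\delta\pi_{t-1}F(\alpha_t)G\big], \tag{3}
$$

and the Bellman equation is $V(p)=\max_{a\in[0,1]}v(a,p)$, where

$$
v(a,p)=(1-a)\ell+\delta pF(a)G+\delta\big(1-pF(a)\big)V\big(B(a,p)\big). \tag{4}
$$

**Definition 1** *A plan, together with its beliefs (1), is an **optimal policy plan** if $\alpha_t$ maximizes $v(\cdot,\pi_{t-1})$ for every $t$. Its values are $v_t=V(\pi_{t-1})$.*

The following lemma collects the standard facts that we need.

**Lemma 1** *The payoff equals $U(\alpha;\pi_0)=G-\ell J(\alpha)$, where*

$$
J(\alpha)=\sum_{t=1}^\infty\delta^{t-1}S_{t-1}(c+\alpha_t), \tag{5}
$$

*and $J$ attains its minimum over plans. The Bellman equation has exactly one bounded solution, $V(p)=\max_\alpha U(\alpha;p)$. A plan is an optimal policy plan if and only if it minimizes $J$.*

**Proof.** See Appendix. ■

We maintain the following assumption. It is implied by the condition $\delta\lambda(\gamma-1)>1-\delta$ of Hu and Zou.

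**Assumption 1** $\pi_{\min}:=\dfrac{1-\delta}{\delta\theta c}<1$.

As in their paper, *Scenario I* is the case $\delta(1+\theta\gamma)<e^{\theta}$, and *Scenario II* is the case $\delta(1+\theta\gamma)\ge e^{\theta}$.

### 3.1 Basic properties of the optimal plan

For $a\in[0,1]$ and $p\in(0,1]$, define

$$
Z(a,p)=1+\delta\theta(c+a)-\frac{1-\delta}{p},\qquad
\phi(a,p)=\frac1\theta\ln\min\big\{e^\theta,\max\{1,Z(a,p)\}\big\}. \tag{6}
$$

Set $\phi(a,0)=0$. Since $\phi$ vanishes for all small $p$, it is a continuous map from $[0,1]^2$ to $[0,1]$. Like $Z$, it is nondecreasing in both arguments. The logarithm has slope at most one on $[1,\infty)$, so

$$
\phi(a,p)-\phi(a',p)\le\delta\max\{a-a',0\}. \tag{7}
$$

Also, $Z(0,\pi_{\min})=1$ and $Z(1,1)=\delta(1+\theta\gamma)$, so

$$
\phi(0,p)>0\iff p>\pi_{\min},\qquad\quad \phi(1,1)=1\iff\text{Scenario II}. \tag{8}
$$

The proof revolves around the *truncated recursion*

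$$
\alpha_t=\phi(\alpha_{t+1},\pi_t)\quad\text{for all }t\in\mathbb N, \tag{9}
$$

where $(\pi_t)$ denotes the beliefs generated by $\alpha$.

**Proposition 1** *Suppose that no change in a single allocation $\alpha_t$ lowers $J$. Then $\alpha$ satisfies (9).*

**Proof.** If $\pi_0=0$, then $S_t\equiv1$, the hypothesis forces $\alpha\equiv0$, and (9) holds. So let $\pi_0>0$. By (2), $\partial S_s/\partial\alpha_t=-\theta\pi_sS_s$ for $s\ge t$. Differentiating (5) term by term, which the geometric weights permit, gives

$$
D_t:=\frac{\partial J}{\partial\alpha_t}=\delta^{t-1}S_{t-1}-\theta\sum_{s\ge t}\delta^s\pi_sS_s(c+\alpha_{s+1}).
$$

Thus $D_t\to0$, and we put $D_\infty=0$. By hypothesis, $D_t\le0$ if $\alpha_t>0$, and $D_t\ge0$ if $\alpha_t<1$. Subtracting consecutive derivatives and using $S_{t-1}=S_t(1-\pi_t+\pi_te^{\theta\alpha_t})$, we obtain

$$
D_t-D_{t+1}=\delta^{t-1}\pi_tS_t\,g_t,\qquad g_t:=e^{\theta\alpha_t}-Z(\alpha_{t+1},\pi_t). \tag{10}
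$$

Suppose $\alpha_t>\phi(\alpha_{t+1},\pi_t)$. Then $\alpha_t>0$ and, by (6), $g_t>0$. Let $u\le\infty$ be the first period after $t$ with $\alpha_u<1$, so that $D_t\le0\le D_u$. If $t<s<u$, then $\alpha_s=\alpha_{t+1}=1$ and $\pi_s\le\pi_t$, so

$$
g_s\ge e^{\theta}-Z(1,\pi_t)\ge g_t>0.
$$

Summing (10) over the periods $t\le s<u$ gives $D_t>D_u$, a contradiction.

Suppose $\alpha_t<\phi(\alpha_{t+1},\pi_t)$. Then $\alpha_t<1$ and $g_t<0$. Let $u\le\infty$ be the first period after $t$ with $\alpha_u>0$, so that $D_t\ge0\ge D_u$. If $t<s<u$, then $\alpha_s=\alpha_{t+1}=0$ and $\pi_s=\pi_t$, so

$$
g_s\le 1-Z(0,\pi_t)\le g_t<0.
$$

Summing (10) gives $D_t<D_u$, again a contradiction. ■

In words, an agent who works more than (9) prescribes would gain by postponing some time to the next period with spare capacity, or by dropping it if there is no such period. An agent who works less would gain from the reverse move.

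**Proposition 2** *For each $\pi_0\in[0,1]$, at most one plan satisfies (9).*

**Proof.** Suppose two distinct plans $\alpha$ and $\alpha'$ do, and put $d_s=\alpha_s-\alpha'_s$. Let $t$ be the first period in which they differ, say with $d_t>0$. Whenever $d_s>0$ and $A_s>A'_s$, as is true at $s=t$, we have $\pi_s\le\pi'_s$. Monotonicity of $\phi$ and (7) then give

$$
0<d_s\le\phi(\alpha_{s+1},\pi'_s)-\phi(\alpha'_{s+1},\pi'_s)\le\delta\max\{d_{s+1},0\}.
$$

Hence $d_{s+1}\ge d_s/\delta>0$ and $A_{s+1}>A'_{s+1}$. By induction, $d_{t+k}\ge\delta^{-k}d_t$ for all $k$, which contradicts $d_{t+k}\le1$. ■

### 3.2 Optimal solution

To recover the earlier belief from the later state, define

$$
\xi(a,p)=\frac{p}{p+e^{-\theta\phi(a,p)}(1-p)}.
$$

The backward transformation $(\phi,\xi):[0,1]^2\to[0,1]^2$ is time-invariant, continuous and nondecreasing in both arguments. It is strictly increasing in both wherever $0<\phi<1$ and $p<1$.

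**Theorem 1 (Hu and Zou)** *Let Assumption 1 hold. The Bellman equation has a unique bounded solution, and for every $\pi_0\in[0,1]$ there is a unique optimal policy plan. It is the only plan that satisfies (9), and $(\alpha_t,\pi_{t-1})=(\phi,\xi)(\alpha_{t+1},\pi_t)$ for all $t$.*

*If $\pi_0\le\pi_{\min}$, then $(\alpha_t,\pi_{t-1})\equiv(0,\pi_0)$ and $v_t\equiv L$.*

*If $\pi_0=1$, then $(\alpha_t,\pi_{t-1})\equiv(\hat\alpha,1)$ and*

$$
v_t\equiv G-\frac{(\gamma-1+\hat\alpha)\ell}{1-\delta e^{-\theta\hat\alpha}}. \tag{11}
$$

*Here $\hat\alpha=1$ in Scenario II, while in Scenario I, $\hat\alpha$ is the unique root in $(0,1)$ of*

$$
\delta e^{-\theta a}\big(1+\theta(\gamma-1+a)\big)=1. \tag{12}
$$

*If $\pi_0\in(\pi_{\min},1)$, then the beliefs are strictly decreasing and stay above $\pi_{\min}$, and the following hold.*

*(i) In Scenario I, for all $t\in\mathbb N$,*

$$
\alpha_t=\frac1\theta\ln\Big(1+\delta\theta(\gamma-1+\alpha_{t+1})-\frac{1-\delta}{\pi_t}\Big)\in(0,1), \tag{13}
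$$

$$
\pi_{t-1}=\frac{\pi_t}{\pi_t+e^{-\theta\alpha_t}(1-\pi_t)}\in(\pi_{\min},\pi_0]. \tag{14}
$$

*(ii) In Scenario II, there is a unique $\tau\in\{0\}\cup\mathbb N$ such that $\alpha_t=1$ for $t\le\tau$ and (13)–(14) hold for $t>\tau$.*

*(iii) In both scenarios, for all $t\in\mathbb N$,*

$$
v_t=\delta G+(1-\alpha_t)\ell+\delta\big(1-\pi_{t-1}F(\alpha_t)\big)(v_{t+1}-G).
$$

**Proof.** By Lemma 1, the Bellman equation has a unique bounded solution, and the optimal policy plans are the minimizers of $J$, of which there is at least one. Every minimizer satisfies (9) by Proposition 1, and at most one plan does so by Proposition 2. This proves existence, uniqueness and the characterization by (9). Solving (1) for $\pi_{t-1}$ gives the equality in (14), and hence $\pi_{t-1}=\xi(\alpha_{t+1},\pi_t)$. Part (iii) is the equation $v_t=v(\alpha_t,\pi_{t-1})$, rearranged. For the remaining claims, note that the tail $(\alpha_{t+1},\alpha_{t+2},\dots)$ satisfies (9) from the prior $\pi_t$, so it is the optimal plan from that prior.

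*Case $\pi_0\le\pi_{\min}$.* By (8), the zero plan satisfies (9), so it is the optimal plan. It leaves the belief unchanged and pays $L$.

*Case $\pi_0=1$.* The belief stays at one, so the optimal plan equals its own tail and is a constant $\hat\alpha$. Summing (5) gives (11). A constant plan $a$ satisfies (9) exactly when $a=\phi(a,1)$, so $\hat\alpha$ is the only such fixed point. By (8), $0$ is not a fixed point, and $1$ is a fixed point exactly in Scenario II. For $a\in(0,1)$, the fixed-point equation reads $e^{\theta a}=Z(a,1)$, which is (12).

*Case $\pi_0\in(\pi_{\min},1)$.* Suppose $t\ge1$ is the first period with $\pi_t\le\pi_{\min}$. The first case, applied to the tail, gives $\alpha_{t+1}=0$. Then $\alpha_t=\phi(0,\pi_t)=0$, so $\pi_{t-1}=\pi_t\le\pi_{\min}$, a contradiction. Hence $\pi_t>\pi_{\min}$ and $\alpha_t\ge\phi(0,\pi_t)>0$ for all $t$, and beliefs strictly decrease.

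Since beliefs stay away from zero, (2) gives $\sum_t\alpha_t<\infty$, so only finitely many allocations equal one. These come first, because $\alpha_{t+1}=1$ implies

$$
\alpha_t=\phi(1,\pi_t)\ge\phi(\alpha_{t+2},\pi_{t+1})=\alpha_{t+1}=1.
$$

Thus there is a unique $\tau\ge0$ with $\alpha_t=1$ for $t\le\tau$ and $\alpha_t\in(0,1)$ for $t>\tau$. For $t>\tau$ the truncation in (6) is inactive, so (9) becomes (13). In Scenario I we have $\alpha_1\le\phi(1,1)<1$, so $\tau=0$. ■

Our statement corrects three small slips in the original. A prior below $\pi_{\min}$ stays at $\pi_0$, not at $\pi_{\min}$. The interval in (14) must include $\pi_0$, which is attained at $t=1$ and only then. Finally, the logarithmic formula in (13) does not define a map from all of $[0,1]^2$ into $[0,1]$. The truncation in (6) supplies such a map and agrees with the formula wherever the theorem uses it.

The Bellman equation in Hu and Zou (2025) can also be read with the later allocations held fixed when $a$ varies. An optimal policy plan is then one that no single-period change improves. This is exactly the hypothesis of Proposition 1, so both readings select the same unique plan.

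Their forward law of motion (their Theorem 2) and the terminal condition used in their proof now follow at once.

**Corollary 1** *Let Assumption 1 hold and let $\pi_0\in(\pi_{\min},1)$. For $t>\tau$, with $\tau=0$ in Scenario I, the optimal plan obeys (1) and*

$$
\alpha_{t+1}=\frac1{\delta\theta}\Big(e^{\theta\alpha_t}+\frac{1-\delta}{\pi_t}-1\Big)-(\gamma-1).
$$

*Moreover, $(\alpha_t,\pi_{t-1})\to(0,\pi_{\min})$.*

**Proof.** The formula is (13) solved for $\alpha_{t+1}$. The allocations are summable, so they tend to zero, and the beliefs decrease to some $\pi_\infty\ge\pi_{\min}$. Taking limits in (9) gives $\phi(0,\pi_\infty)=0$, so $\pi_\infty=\pi_{\min}$ by (8). ■

## 4 Conclusion

In the cooperative breakthrough bandit, one equation describes the optimal plan at every prior and in both scenarios. Read forward, that equation magnifies any gap between two solutions by a factor of at least $1/\delta$ per period, so feasibility alone singles out the optimal path. The argument uses the exponential form of the breakthrough probability, through (2) and (10). It does not address other success technologies, or the results of Hu and Zou on strategic experimentation and contracting.

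## 5 Appendix

**Proof of Lemma 1.** Put $\Sigma=\sum_{t\ge1}\delta^{t-1}S_{t-1}$. Since $S_{t-1}\pi_{t-1}F(\alpha_t)=S_{t-1}-S_t$ and $S_0=1$, the breakthrough terms in (3) add up to

$$
G\sum_{t\ge1}\delta^t(S_{t-1}-S_t)=G\big(\delta\Sigma-(\Sigma-1)\big)=G-\gamma\ell\,\Sigma.
$$

Adding the safe returns gives $U=G-\ell J$. The series (5) converges uniformly, so $J$ is continuous on $[0,1]^{\mathbb N}$ in the product topology. That space is compact, so $J$ attains its minimum.

The function $V(p)=\max_\alpha U(\alpha;p)$ is therefore well defined and bounded. Separating the first period in (3) gives

$$
U(\alpha;p)=(1-\alpha_1)\ell+\delta pF(\alpha_1)G+\delta\big(1-pF(\alpha_1)\big)\,U\big((\alpha_2,\alpha_3,\dots);B(\alpha_1,p)\big).
$$

Maximizing over the tail and then over $\alpha_1$ shows that $V$ solves the Bellman equation. Any bounded solution $W$ satisfies $\sup|V-W|\le\delta\sup|V-W|$ by (4), and so equals $V$.

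Finally, (3) and (4) give the telescoping identity

$$
V(\pi_0)-U(\alpha;\pi_0)=\sum_{t\ge1}\delta^{t-1}S_{t-1}\big[V(\pi_{t-1})-v(\alpha_t,\pi_{t-1})\big].
$$

The weights are positive and the brackets are nonnegative. Hence $\alpha$ maximizes $U$, or equivalently minimizes $J$, if and only if every bracket is zero, which is Definition 1. ■

## References

Bonatti, A. and Hörner, J. (2011). Collaborating. *American Economic Review*, 101(2):632–663.

Deaton, A. and Laroque, G. (1992). On the behaviour of commodity prices. *The Review of Economic Studies*, 59(1):1–23.

Hu, A. and Zou, L. (2024). Optimal allocation strategies in a discrete-time exponential bandit problem. Working paper, September 17, 2024.

Hu, A. and Zou, L. (2025). Efficient resource allocation in discrete-time breakthrough bandit models. Working paper, January 27, 2025.

Keller, G., Rady, S., and Cripps, M. (2005). Strategic experimentation with exponential bandits. *Econometrica*, 73(1):39–68.

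Li, H. and Stachurski, J. (2014). Solving the income fluctuation problem with unbounded rewards. *Journal of Economic Dynamics and Control*, 45:353–365.
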